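# On Constant Conditional Prediction Errors in Mixed Models with Quadratic Variance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mixed models based on natural exponential families with quadratic variance functions, Sugasawa and Kubokawa showed that, under conjugate priors, the conditional and unconditional prediction errors share their leading term only in the normal case. We ask whether the sampling model or the prior is responsible, and classify the priors under which the conditional error of the Bayes estimator is exactly constant. Such priors exist in five of the six families, including the Poisson and binomial, and never in the hyperbolic secant family. For $n$ binomial trials, the largest constant error is $1/\{6n+3\log n+O(1)\}$. We also show that the conditional error function of the Poisson-gamma model determines the prior if and only if the gamma shape parameter is at most one.

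## 1. Introduction

The accuracy of a small area predictor can be measured by its mean squared error (MSE), or by its conditional MSE (CMSE) given the data of the area, as proposed by Booth and Hobert (1998). Sugasawa and Kubokawa (2016) compared the two for natural exponential families with quadratic variance functions (NEF-QVF) under conjugate priors. The leading term of the CMSE is the posterior variance. It is constant in the Fay-Herriot model, linear in the Poisson-gamma model and quadratic in the binomial-beta model. They concluded that the MSE can stand in for the CMSE only under normality.

It is tempting to attribute this to the sampling variance, which depends on the mean in every non-normal family. We show that this explanation is wrong. There are Poisson mixed models in which the Bayes estimator has exactly the same conditional error after every possible count. We call such a prior *homoscedastic*, and classify these priors in all six families of Morris (1982).

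Related characterizations concern the location of the posterior. Diaconis and Ylvisaker (1979) characterized conjugate priors by linear posterior means. For Poisson data, Dytso and Poor (2020) showed that the posterior mean determines the prior, and they expressed the posterior variance through consecutive posterior means. Barnes, Dytso and Poor (2025) constructed Poisson priors with prescribed posterior medians. Posterior risks that are free of the data also arise in sequential estimation (Whittle and Lane, 1967). We know of no earlier classification of priors with constant posterior variance outside the normal family.

For counts, prescribing the posterior variance gives a nonlinear recursion for the posterior means. The difficulty is to decide whether its solutions come from a positive measure. The closest analytic work is by Berg and Durán (2008), who linked the iteration of $w-1/w$ to a Pick function and a moment sequence. We borrow their idea of interpolating an orbit by a limit of iterates. Their sequence is a moment sequence by construction, whereas here this must be proved. The binomial case has only finite orbits and needs a different construction.

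Section 2 sets out the model and the tools. Section 3 gives the classification, its consequences, the result on the Poisson-gamma model and examples. Section 4 concludes, and the two longer proofs are in the Appendix.

## 2. Conditional MSE under General Priors

Consider one of $m$ independent areas, with mean $\xi$, known sample size $n>0$ and direct estimate $y$. Put $z=ny$. Up to affine transformations and the scaling of $n$, the likelihood of an NEF-QVF is $\ell_z(\xi)=t(\xi)^z\omega(\xi)^n$ with one of the following choices (Morris, 1982).

| Family | Range of $\xi$ | Range of $z$ | $t(\xi)$ | $\omega(\xi)$ |
|---|---|---|---|---|
| normal | $\mathbb R$ | $\mathbb R$ | $e^{\xi}$ | $e^{-\xi^2/2}$ |
| Poisson | $[0,\infty)$ | $0,1,\dots$ | $\xi$ | $e^{-\xi}$ |
| negative binomial | $[0,\infty)$ | $0,1,\dots$ | $\xi/(1+\xi)$ | $1/(1+\xi)$ |
| binomial | $[0,1]$ | $0,\dots,n$ | $\xi/(1-\xi)$ | $1-\xi$ |
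| gamma | $(0,\infty)$ | $(0,\infty)$ | $e^{-1/\xi}$ | $1/\xi$ |
| hyperbolic secant | $\mathbb R$ | $\mathbb R$ | $e^{\arctan\xi}$ | $(1+\xi^2)^{-1/2}$ |

In the three count families, $t(\xi)=\xi/(1+v\xi)$ with $v=0,1,-1$, respectively.

Let $G$ be any prior for $\xi$, and write
$$h_z=\int\ell_z\,dG,\qquad \delta_z=E[\xi\mid z],\qquad V_z=\mathrm{Var}(\xi\mid z).$$
As in Sugasawa and Kubokawa (2016), a predictor $\hat\xi$ based on all areas satisfies
$$\mathrm{CMSE}=E[(\hat\xi-\xi)^2\mid z]=V_z+E[(\hat\xi-\delta_z)^2\mid z].\tag{2.1}$$
We call $G$ **homoscedastic at level $c>0$** if $V_z=c$ for almost every $z$. The CMSE and the MSE of the Bayes estimator then both equal $c$.

**Lemma 2.1.** *In a count family, suppose that $0<V_z<\infty$ for all $z$.*

*(i) The sequence $\delta_z$ is strictly increasing, and*
$$\delta_zh_z=(1+v\delta_{z+1})h_{z+1},\qquad \delta_z+\frac{V_z}{\delta_z}=\delta_{z+1}+\frac{vV_{z+1}}{1+v\delta_{z+1}}.\tag{2.2}$$

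*(ii) For $v=0,1$, the sequence $\delta_z$ determines $G$.*

*(iii) If $\delta_0^2>V_0$, adding a suitable atom at $0$ changes $\delta_0$ to $V_0/\delta_0$, and leaves every $V_z$ and every other $\delta_z$ unchanged.*

*Proof.* Integrating $\xi\ell_z=(1+v\xi)\ell_{z+1}$ against $dG$ and $\xi\,dG$ gives (2.2). For $v\le0$, monotonicity follows from (2.2). For $v=1$, it holds because each posterior is the preceding one reweighted by the strictly increasing function $t$.

By (2.2), the $\delta_z$ determine the $h_z$ up to a factor. These are the moments of $t$ under $\omega^nG$, where $t$ is bounded ($v=1$) or has an exponential moment ($v=0$). This proves (ii).

An atom at $0$ affects only the posterior at $z=0$. It multiplies $\delta_0$ and $\delta_0^2+V_0$ by a common factor, which can be any number in $(0,1)$. The factor $V_0/\delta_0^2$ gives (iii). $\square$

Throughout, put $a=\sqrt c$ and
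$$J(w)=w+\frac cw,\qquad A(w)=w+\frac{vc}{1+vw}.$$
For a homoscedastic prior, (2.2) becomes
$$J(\delta_z)=A(\delta_{z+1}).\tag{2.3}$$
The map $J$ takes $\{|w|>a\}$ conformally onto $\mathbb C\setminus[-2a,2a]$. Let $g$ be its inverse, with $g(2a)=a$. We shall use
$$\mathrm{Re}\,J(w)=\Big(1+\frac c{|w|^2}\Big)\mathrm{Re}\,w,\qquad \mathrm{Im}\,J(w)=\Big(1-\frac c{|w|^2}\Big)\mathrm{Im}\,w.\tag{2.4}$$

For $v=0,1$, each $\delta_0>0$ starts exactly one increasing solution $\delta_{z+1}=F(\delta_z)$ of (2.3). For $v=0$ we have $F=J$. For $v=1$ the equation is $J(1+\delta_{z+1})=J(\delta_z)+1$. Its smaller root is below $\delta_z$, and its larger root is above $\delta_z$ because $A(\delta_z)<J(\delta_z)$. Thus $F(w)=g(J(w)+1)-1$. In both cases $w<F(w)\le J(w)$, so
$$\delta_z\to\infty,\qquad \delta_{z+1}-\delta_z\to0,\qquad \delta_z=O(\sqrt z).\tag{2.5}$$

To pass from a solution to a prior we use Pick functions, that is, holomorphic self-maps of the upper half-plane $\mathbb H$. The case $N=\infty$ of the next lemma follows from a theorem of Bertoin and Yor (2001) on Bernstein functions. We also need finite $N$.

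**Lemma 2.2.** *Let $2\le N\le\infty$ and $I=(0,N-1)$. Let $\tau$ be a Pick function that extends continuously to $I$ with positive values, and has positive finite limits along $I$ at the finite endpoints. Then there is a probability measure on $(0,\infty)$ whose $k$-th moment is $\prod_{j=0}^{k-1}\tau(j)$ for every integer $0\le k\le N$.*

*Proof.* The function $\log\tau$ is a Pick function with bounded imaginary part, and it is real on $I$. Its Nevanlinna representation (Donoghue, 1974) therefore gives
$$(\log\tau)'(s)=\int_{\mathbb R\setminus I}(u-s)^{-2}\,\eta(du),\qquad s\in I,$$
for a positive measure $\eta$. Now $(u-s)^{-2}=\int|x|e^{(s-u)x}dx$, where the integral is over $x>0$ if $u>s$ and over $x<0$ if $u<s$. Hence $(\log\tau)'(s)=\int x(e^x-1)e^{sx}\Lambda(dx)$ for a positive measure $\Lambda$ on $\mathbb R\setminus\{0\}$. By Tonelli's theorem,
$$\log\tau(j)-\log\tau(0)=\int(e^{jx}-1)(e^x-1)\,\Lambda(dx)<\infty,\qquad j\le N-1.$$
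The case $j=1$ shows that $\Lambda$ is a Lévy measure. Summing over $j<k$ gives
$$\log\prod_{j<k}\tau(j)=k\log\tau(0)+\int\{e^{kx}-1-k(e^x-1)\}\,\Lambda(dx).$$
By the Lévy-Khintchine formula, this equals $\log E[e^{kX}]$ for an infinitely divisible $X$. Take the law of $e^X$. $\square$

The key step is that solutions of (2.3) admit such an interpolation. The proof is in Appendix A.

**Lemma 2.3.** *Let $(\delta_z)$ be an increasing solution of (2.3) with $\delta_0\ge a$. In the binomial case, assume also that $\delta_n\le1-a$ and $c<1/16$. Let $I=(0,n+1)$ in the binomial case and $I=(0,\infty)$ otherwise. Then there is a Pick function $r$ that extends continuously to $I$, has limits along $I$ at the finite endpoints, takes values on $\bar I$ in the interior of the range of $\xi$, and satisfies*
$$r(z)=A(\delta_z),\qquad r(z+1)=J(\delta_z)\qquad\text{for all }z.$$

## 3. Homoscedastic Priors in NEF-QVF

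### 3.1 Classification

**Theorem 3.1.** *Fix $n$ and $c>0$. The homoscedastic priors at level $c$ are as follows.*

*(i) Normal family. They exist if and only if $c<1/n$, and they are the normal laws with variance $c/(1-nc)$.*

*(ii) Poisson and negative binomial families. There is exactly one for each value of $\delta_0>0$. It has moments of all orders, and it has an atom at $0$ if and only if $\delta_0<a$.*

*(iii) Binomial family. Their vectors of posterior means are exactly the solutions of (2.3) in $(0,1)^{n+1}$.*

*(iv) Gamma family. There is exactly one for each value of $\delta_0:=\lim_{z\downarrow0}\delta_z$ in $[a,\infty)$, and there are no others. It has moments of all orders. The Bayes estimator is the root $\delta_z>a$ of*
$$\delta_z^3-3c\delta_z=\delta_0^3-3c\delta_0+3cz,\tag{3.1}$$
*and the marginal density of $z$ is proportional to $z^{n-1}\exp\{-\delta_z^2/(2c)\}$.*

*(v) Hyperbolic secant family. There are none.*

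Part (i) is classical. The levels at which (iii) has solutions are found in Theorem 3.2.

*Proof.* **(i)** We have $(\log h_z)''=V_z$. So $V_z=c$ means that $e^{-n\xi^2/2}G(d\xi)$ is proportional to a normal law with variance $c$.

**(ii) and (iii).** Lemma 2.1 gives necessity, and also uniqueness in (ii).

For existence, first take a solution as in Lemma 2.3. Apply Lemma 2.2 to the Pick function $\tau=t\circ r$, with $N=n+2$ in the binomial case and $N=\infty$ otherwise. This gives a law $K$ for $t$, which we transfer to $\xi$. Define
$$G(d\xi)\propto(1+v\xi)^{-2}\omega(\xi)^{-n}K(d\xi).$$
We check that this is a finite measure with moments of all orders.

- For $v=-1$, the weight is $(1+t)^{n+2}$, which is $K$-integrable.
- For $v=0$, the moments of $K$ are $O(C^k\sqrt{k!})$ by (2.5). So $K$ has all exponential moments.
- For $v=1$, the moments of $t$ are $O(e^{-\gamma\sqrt k})$ for some $\gamma>0$, by (2.5). So $t<1$ almost surely, and the binomial series shows that every power of $1+\xi=(1-t)^{-1}$ is integrable.

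Under $G$, the posterior expectations of $(1+v\xi)^2$, $\xi(1+v\xi)$ and $\xi^2$ are proportional to the moments of $K$ of orders $z$, $z+1$ and $z+2$. Their consecutive ratios are therefore $t(A(\delta_z))$ and $t(J(\delta_z))$. A variable with mean $\delta_z$ and variance $c$ gives the same ratios. The three polynomials span all quadratics, so the posterior mean is $\delta_z$ and the posterior variance is $c$.

If $\delta_0<a$, replace $\delta_0$ by $c/\delta_0$, which preserves (2.3). Construct the prior for the new solution, and restore $\delta_0$ by Lemma 2.1(iii). In the binomial case, treat $1-\delta_n<a$ symmetrically with an atom at $1$.

Finally, the binomial recursion is $J(\delta_z)+J(1-\delta_{z+1})=1$. Since $J\ge2a$ on $(0,\infty)$, it requires $c\le1/16$. Equality forces $n=1$ and $(\delta_0,\delta_1)=(1/4,3/4)$, which the $\mathrm{Beta}(1/2,1/2)$ prior attains.

**(iv)** Let $L(z)=\int\xi^2\ell_z\,dG$. For a homoscedastic prior, $L$ is finite and smooth on $(0,\infty)$, with
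$$L''=h,\qquad -L'/L''=\delta,\qquad -L/L'=J(\delta).$$
Differentiating the last equation gives $(\delta^2-c)\delta'=c$. Since $\delta'=\mathrm{Cov}(\xi,-1/\xi\mid z)>0$, we get $\delta>a$ and (3.1). The equation $-L'/L''=\delta$ determines $L'$ up to a factor, so uniqueness of Laplace transforms determines $G$.

Conversely, define $\delta$ by (3.1) and put $L=(\delta^2+c)e^{-\delta^2/(2c)}$. Then
$$-L'=\delta e^{-\delta^2/(2c)},\qquad L''=e^{-\delta^2/(2c)}.$$
If $\varphi$ is completely monotone on $(a,\infty)$, then $-\frac{d}{dz}\varphi(\delta_z)=\varphi_1(\delta_z)$, where $\varphi_1(w)=-c\varphi'(w)/(w^2-c)$ is again completely monotone. By induction, $1/\delta_z$ is completely monotone in $z$. Leibniz's rule applied to $(-L')'=-(-L')/\delta$ shows that $-L'$ is completely monotone, and hence so is $L$.

Since $L(\infty)=0$, Bernstein's theorem gives $L(z)=\int e^{-z/\xi}K(d\xi)$ for a measure $K$ on $(0,\infty)$. For every $p>0$,
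$$\Gamma(p)\int\xi^{p-2}\,dK=\int_0^\infty z^{p-1}L''(z)\,dz<\infty.$$
Thus $G\propto\xi^{n-2}K$ is a prior with all moments. Its first two posterior moments are $-L'/L''=\delta$ and $L/L''=\delta^2+c$.

**(v)** Suppose that $G$ is homoscedastic. Since $|\arctan\xi|<\pi/2$, the functions $M_j(z)=\int\xi^j\ell_z\,dG$, $j=0,1,2$, are entire of exponential type. So $\delta=M_1/M_0$ is meromorphic, and $M_2=(\delta^2+c)M_0$ on $\mathbb C$.

The identity $(\xi+i)\ell_{z+2i}=-(\xi-i)\ell_z$ gives
$$\rho(z):=\frac{M_2-iM_1}{M_1-iM_0}(z)=\frac{M_2+iM_1}{M_1+iM_0}(z+2i),$$
that is,
$$\rho(z)-i=J(\delta_z-i),\qquad \rho(z)+i=J(\delta_{z+2i}+i).$$
The function $\rho$ is not constant, because $\delta$ is strictly increasing on $\mathbb R$. Since $J(w)^2-4c=(w-c/w)^2$, there is a meromorphic function $U$ with
$$U^2=\{(\rho-i)^2-4c\}\{(\rho+i)^2-4c\}.$$

The quartic has four distinct roots, so this curve is a complex torus. The map $(\rho,U)$ from $\mathbb C$ to the torus lifts to a nonconstant entire function $\phi$. The function $\rho$ has a pole wherever $\phi$ takes a value in a certain translate of the period lattice.

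Choose $z_0$ with $\phi'(z_0)\neq0$. By Bloch's theorem, the image of $\{|z-z_0|<R\}$ under $\phi$ contains a disc of radius proportional to $R$. So $\rho$ has at least a constant times $R^2$ poles in $\{|z-z_0|<R\}$ for large $R$. But these poles are zeros of $M_1-iM_0\not\equiv0$, and Jensen's formula allows only $O(R)$ of them. This is a contradiction. $\square$

### 3.2 The largest level in the binomial model

Let $c_n=\sup_G\min_{0\le z\le n}V_z$, where $G$ ranges over all priors that charge $(0,1)$. Homoscedastic priors solve this maximin problem.

**Theorem 3.2.** *A binomial homoscedastic prior at level $c$ exists if and only if $0<c\le c_n$. Moreover,*
$$1/c_n=6n+3\log n+O(1).$$

*Proof.* Put $e_0=a$, and put $e_{z+1}=1-g(1-J(e_z))$ as long as $J(e_z)\le1-2a$. Let $N(c)$ be the last index reached. The $e_z$ solve (2.3), so if $N(c)\ge n$, Theorem 3.1(iii) gives a prior at level $c$.

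Conversely, suppose that some prior has $\min_zV_z\ge c$. Then (2.2) gives $J(\delta_z)+J(1-\delta_{z+1})\le1$. We have $J(e_0)\le J(\delta_0)$. If $J(e_z)\le J(\delta_z)$ and $z<n$, then
$$1-J(e_z)\ge J(1-\delta_{z+1})\ge2a.$$
So $e_{z+1}$ is defined and $a\le e_{z+1}\le\delta_{z+1}$, whence $J(e_{z+1})\le J(\delta_{z+1})$. By induction, $N(c)\ge n$.

Thus every $c<c_n$ is a level. A limit of solutions in $[a,1-a]^{n+1}$ shows that $c_n$ is also a level.

To estimate $N=N(c)$ as $c\to0$, write $p=e_z$, $q=1-e_{z+1}$ and $\Delta_z=e_{z+1}-e_z$. Then $p+q=1-\Delta_z$ and $\Delta_z=c/p+c/q\le2a$. Hence
$$\int_{e_z}^{e_{z+1}}w(1-w)\,dw=pq\Delta_z+\tfrac12(p+q)\Delta_z^2+\tfrac16\Delta_z^3=c(1-\Delta_z)+\tfrac12\Delta_z^2-\tfrac13\Delta_z^3.$$
Since $1-3a<e_N\le1-a$, the left sides sum to $1/6+O(c)$.

The sums $\sum\Delta_z/e_z$ and $\sum\Delta_z/(1-e_{z+1})$ are Riemann sums of mesh at most $2a$ for monotone functions bounded by $1/a$. Each therefore equals $\log(1/a)+O(1)$. It follows that $\sum\Delta_z^2=c\log(1/c)+O(c)$ and $\sum\Delta_z^3=O(c)$. Thus
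$$N(c)=\frac1{6c}-\frac12\log\frac1c+O(1).$$
The expansion follows, because $N(c_n)\ge n>N(c)$ for all $c>c_n$. $\square$

### 3.3 A characterization of the normal model

Although one sample size does not single out normality, two sample sizes do.

**Corollary 3.1.** *Outside the binomial family, a prior is homoscedastic for two sample sizes $n<n'$ only if the family and the prior are both normal.*

*Proof.* By Theorem 3.1, it remains to exclude the Poisson, negative binomial and gamma families. Let primes refer to $n'$. Write $z'=z+\tilde z$, where $\tilde z$ has sample size $n'-n$ and is independent of $z$ given $\xi$. By sufficiency, $c-c'=E[(\delta'_{z+\tilde z}-\delta_z)^2]$. This is positive because $\delta'$ is strictly increasing.

Since $\omega^{n'-n}$ is convex, Jensen's inequality gives
$$\log(h'_z/h_z)\ge(n'-n)\log\omega(\delta_z).\tag{3.2}$$

In the Poisson case $\delta_z^2\sim2cz$. By (2.2), the left side of (3.2) is asymptotic to $(z/2)\log(c'/c)$, while the right side is $O(\sqrt z)$.

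In the other two cases $\delta_z^3\sim3cz$. This follows from (3.1) for the gamma family, and from $\delta_{z+1}-\delta_z\sim c/\delta_z^2$ for the negative binomial family. Then Theorem 3.1(iv) and (2.2) give $\log h_z\sim-\frac32(3c)^{-1/3}z^{2/3}$, while the right side of (3.2) is $O(\log z)$.

In each case, (3.2) contradicts $c'<c$. $\square$

### 3.4 Priors with the conditional MSE of the Poisson-gamma model

For Poisson data, the gamma prior with shape $\alpha$ and rate $\nu$ gives the leading term found by Sugasawa and Kubokawa (2016),
$$V_z=(z+\alpha)/\beta^2,\qquad \beta=n+\nu.\tag{3.3}$$
A linear posterior mean forces the gamma prior. For the posterior variance (3.3), the answer depends on the shape. The proof is in Appendix B.

**Theorem 3.3.** *If $\alpha\le1$, the gamma prior is the only prior on $[0,\infty)$ satisfying (3.3). If $\alpha>1$, exactly one prior satisfies (3.3) for each value of $\beta\delta_0\in[1,\alpha]$, and there are no others. This prior is the gamma prior when $\beta\delta_0=\alpha$, and it has an atom at $0$ if and only if $\beta\delta_0<\sqrt\alpha$.*

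### 3.5 Some examples

**[1] Homoscedastic Poisson model.** Take $\eta=(\delta_0,a)$ with $\delta_0\ge a>0$. The Bayes estimator needs no integration, since $\delta_{z+1}=\delta_z+c/\delta_z$. For $c=\delta_0=1$, the estimates are $1,\,2,\,2.5,\,2.9,\dots$, each with conditional error exactly $1$.

The recursion gives $0\le\partial\delta_z/\partial\delta_0\le1$ and $0\le\partial\delta_z/\partial a\le2z$. So for any estimator $\hat\eta$ with values in the same convex cone, (2.1) shows that the empirical Bayes estimator satisfies
$$0\le\mathrm{CMSE}-c\le(1+4z^2)\,E[\|\hat\eta-\eta\|^2\mid z].$$
The right side is $O_p(m^{-1})$ under Assumption 2.1(i) of Sugasawa and Kubokawa (2016). The data then enter the CMSE only at second order, as in the Fay-Herriot model.

These models always shrink strongly. The marginal probabilities $P_z=n^zh_z/z!$ satisfy $zP_z=n\delta_{z-1}P_{z-1}$. Also $\delta_z\delta_{z-1}=\delta_{z-1}^2+c\ge2cz$. Hence $E[\xi]=\sum\delta_zP_z>2nc$, so $c$ is less than half the MSE $E[\xi]/n$ of the direct estimator.

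**[2] Binomial model.** The recursion in Theorem 3.2 gives $c_1=1/16$ and $c_2=(3-2\sqrt2)/4$. Among beta priors whose two parameters sum to $S-n$, the largest value of $\min_zV_z$ is $(S^2-n^2)/\{4S^2(S+1)\}$. Its maximum over $S$ is asymptotic to $1/(6\sqrt3\,n)$. Conjugate priors therefore miss $c_n$ by an asymptotic factor of $\sqrt3$.

**[3] Poisson-gamma model.** In the stomach cancer analysis of Sugasawa and Kubokawa (2016), the estimate of $\nu$ is $158$ and the prior means $\alpha/\nu$ are near $1$. So $\alpha$ is far above $1$, and in each area a continuum of non-gamma priors has the fitted leading term of the CMSE.

## 4. Concluding Remarks

In the Poisson, negative binomial, binomial and gamma families, the first-order gap between the conditional and unconditional MSEs can be removed by the choice of prior. Only in the hyperbolic secant family does the sampling model force it. Leaving the binomial family aside, what distinguishes the normal model is that one prior removes the gap for more than one sample size. In the other models, areas with different sample sizes need different homoscedastic priors.

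The proofs rely on the quadratic variance function. We do not know which other natural exponential families admit homoscedastic priors.

## Appendix A. Proof of Lemma 2.3

Put $B=g\circ A$, which runs (2.3) backwards. In each case we construct a Pick function $f$ with
$$J(f(s))=A(f(s+1)).\tag{A.1}$$

**The cases $v=0,1$.** Let $e_0=a$, $e_{k+1}=F(e_k)$ and $\Delta_k=e_{k+1}-e_k$. Let $\Omega=\{\mathrm{Re}\,w>0,\ |w|>a\}$ and $\Omega^+=\Omega\cap\mathbb H$.

The map $A$ takes $\Omega^+$ into the open first quadrant. For $v=1$, this follows from (2.4), since $A(w)=J(1+w)-1$ and $|1+w|>a$. By (2.4), $g$ takes that quadrant into $\Omega^+$. So $B$ preserves $\Omega^+$ and its complex conjugate. On $(e_1,\infty)$ we have $A>2a$ and $B=F^{-1}$.

Hence the iterate $B^k$ is holomorphic on $\Omega\setminus(a,e_k]$, with values in $\Omega$. Define
$$f_k(s)=B^k(e_k+s\Delta_k).$$
By (2.5), $f_k$ is defined on any compact subset of $\mathbb C\setminus(-\infty,0]$ for large $k$. We have $\mathrm{Re}\,f_k>0$ and $f_k(1)=e_1$. By Montel's theorem, a subsequence converges locally uniformly to a holomorphic function $f$.

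Now $B(f_k(s+1))=f_k(s_k)$, where
$$s_k=\{B(e_{k+1}+s\Delta_k)-e_k\}/\Delta_k.$$
Since $B(e_{k+1})=e_k$ and $B'(w)\to1$ as $w\to\infty$, we have $s_k\to s$. Applying $J$ and passing to the limit gives (A.1).

The function $f$ is not constant, because $J(e_1)\ne A(e_1)$. So $f(\mathbb H)\subset\Omega^+$ by the open mapping theorem. On $(0,\infty)$, $f$ is real and at least $a$, and it is strictly increasing because it is a Pick function. Thus $f(s+1)=F(f(s))$ there, and $f(k)=e_k\to\infty$. Also $J(f(0+))=A(e_1)=2a$, so we may put $f(0)=a$.

Choose $\sigma\ge0$ with $f(\sigma)=\delta_0$. Then $\delta_z=f(\sigma+z)$, and $r(s)=A(f(\sigma+s))$ has the required properties.

**The case $v=-1$.** Here $a<1/4$ and $A(w)=1-J(1-w)$. Let $w^*=1-\bar w$ be the reflection in the line $\mathrm{Re}\,w=1/2$, so that $A(w^*)=J(w)^*$. Put
$$W=\{w\in\mathbb H:\ |1-w|>a,\ \mathrm{Re}\,A(w)\le1/2\}.$$
By (2.4), $\mathrm{Im}\,A>0$ on $W$, and $B$ maps $W$ into $\{w\in\mathbb H:\mathrm{Re}\,w\le1/2\}$. That quadrant lies in $W$, because $|1-w|\ge1/2$ and $\mathrm{Re}\,A(w)<\mathrm{Re}\,w$ there. Hence $B(W)\subset W$.

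*Construction of $f$.* The arc $\Gamma=\{g(1/2+iu):u\ge0\}$ runs from $b=g(1/2)\in(a,1/2)$ to infinity within $\{0<\mathrm{Re}\,w<1/2\}$. Let $T\subset\mathbb H$ be the Jordan domain bounded by $\Gamma$, the segment $[b,1/2]$ and the half-line $1/2+i[0,\infty)$. It lies to the right of $\Gamma$, so $|w|>a$ and $\mathrm{Re}\,J(w)\ge1/2$ on its closure. Thus the closures of $T$ and $T^*$ in $\mathbb H$ lie in $W$.

By the Riemann and Carathéodory theorems, there is a conformal map $f$ of $\{-1/2<\mathrm{Re}\,s<0,\ \mathrm{Im}\,s>0\}$ onto $T$ whose boundary extension sends $-1/2,\,0,\,\infty$ to $b,\,1/2,\,\infty$. Extend it by the Schwarz reflection
$$f(-\bar s)=f(s)^*.\tag{A.2}$$
Then $f$ maps $\{|\mathrm{Re}\,s|\le1/2,\ \mathrm{Im}\,s>0\}$ into $W$.

If $\mathrm{Re}\,s=-1/2$, then $s+1=-\bar s$ and $f(s)\in\Gamma$. So $A(f(s+1))=J(f(s))^*=J(f(s))$, that is,
$$f(s)=B(f(s+1)).\tag{A.3}$$
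Since $B(W)\subset W$, (A.3) continues $f$ strip by strip to $\{\mathrm{Re}\,s\le1/2,\ \mathrm{Im}\,s>0\}$, with values in $W$. The continuation is continuous across the separating lines, and so is holomorphic by Morera's theorem. Now (A.2) extends $f$ to a Pick function, and (A.1) holds on $\mathbb H$ by the identity theorem.

*Real values.* The function $f$ maps $[-1/2,1/2]$ increasingly onto $[b,1-b]$. Let $e_1=1-g(1-2a)$, so that $A(e_1)=2a$ and $e_1<1-b$. On $[e_1,1-a]$, the map $B$ is continuous and increasing, with $B(e_1)=a$ and $B(w)<w-c$.

Hence (A.3) extends $f$ continuously and monotonically to the left along the real axis, until a point $-s_0<-1/2$ where $f(-s_0)=a$ and $f(1-s_0)=e_1$. By (A.2), $f$ is an increasing bijection of $[-s_0,s_0]$ onto $[a,1-a]$.

Write $\delta_z=f(\sigma_z)$. Since $A(\delta_{z+1})=J(\delta_z)\ge2a$, we have $\sigma_{z+1}\ge1-s_0$. Then (A.1) gives $\sigma_z=\sigma_{z+1}-1$. So $\delta_z=f(\sigma+z)$ with $[\sigma,\sigma+n]\subset[-s_0,s_0]$.

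*Construction of $r$.* Put $R(s)=A(f(s))=J(f(s-1))$. For $s\in\mathbb H$ with $\mathrm{Re}\,s\le1/2$, we have $f(s)\in W$ and hence $\mathrm{Im}\,R(s)>0$. By (A.2), $R(1-\bar s)=R(s)^*$, so $R$ is a Pick function. Its two expressions extend it continuously to $[-s_0,s_0+1]$, where it increases from $A(a)>0$ to $1-A(a)<1$. Take $r(s)=R(\sigma+s)$. $\square$

## Appendix B. Proof of Theorem 3.3

Put $D_z=\beta\delta_z$ and $x_z=z+\alpha$. By (2.2), condition (3.3) is equivalent to
$$D_{z+1}=D_z+x_z/D_z.\tag{B.1}$$
By Lemma 2.1(ii), each $D_0$ corresponds to at most one prior.

**Necessity.** Let $G$ satisfy (3.3), and define the Mellin transform
$$M(s)=\int_{(0,\infty)}(\beta\xi)^se^{-n\xi}\,G(d\xi).$$
Let $s_*\le0$ be its abscissa of convergence. For integers $s\ge1$, (3.3) says that
$$\frac{M(s)M(s+2)}{s+\alpha}=\frac{M(s+1)^2}{s+\alpha}+M(s)^2.\tag{B.2}$$

Since $1/(s+\alpha)=\int_0^1u^{s+\alpha-1}du$, both sides are Mellin transforms of positive measures on $(0,\infty)$. Their common values $\mu_k$ at $s=1+k$ are $O(C^k(k!)^2)$. Carleman's condition $\sum\mu_k^{-1/(2k)}=\infty$ thus holds, and it guarantees uniqueness in the Stieltjes moment problem (Akhiezer, 1965). So (B.2) holds for all real $s\ge1$. After multiplication by $s+\alpha$, it holds for all $s>s_*$ by analyticity. The Cauchy-Schwarz inequality then gives $s_*\ge-\alpha$.

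Put $x=s+\alpha$, $x_*=s_*+\alpha\in[0,\alpha]$, $D(x)=M(s+1)/M(s)$ and $\varepsilon(x)=x-D(x)$. For $x>x_*$,
$$D(x+1)=D(x)+\frac x{D(x)},\qquad \varepsilon(x+1)=\varepsilon(x)\Big\{1-\frac1{D(x)}\Big\}.\tag{B.3}$$
Note that $D(\alpha+1)=D_1$.

*Suppose that $\varepsilon(x)=0$ for some $x>x_*$.* Then $D(x+k)=x+k$ for all integers $k\ge0$. Gamma laws are determined by their moments, so $G$ is the gamma prior with a possible atom at $0$. Thus $D_1=\alpha+1$, and (B.1) gives $D_0\in\{1,\alpha\}$. An atom can only lower $D_0$, so $D_0\le\alpha$, as required.

*Suppose that $\varepsilon$ has no zero.* Then it has constant sign, so $D>1$ by (B.3). Now $D(x)$ is a root of $u^2-D(x+1)u+x$, whose coefficients are analytic near $x_*$. If the roots were distinct at $x_*$, then $D$ would continue analytically across $x_*$, and $M(s)=M(s+1)/D(s+\alpha)$ across $s_*$. This contradicts Landau's theorem that the transform of a positive measure is singular at its abscissa of convergence (Widder, 1941, p. 58).

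The root is therefore double, so $D(x_*+)=\sqrt{x_*}\ge1$ and $D(x_*+1)=2\sqrt{x_*}$. This gives
$$\varepsilon(x_*+1)=(\sqrt{x_*}-1)^2.$$
Since this is nonzero, $\alpha\ge x_*>1$ and $\varepsilon>0$. Hence $D_0+\alpha/D_0=D_1<\alpha+1$, that is, $1<D_0<\alpha$.

**Existence.** Let $\alpha>1$ and $\sqrt\alpha\le D_0<\alpha$, and define $D_z$ by (B.1). Since $D_{z+1}\ge2\sqrt{x_z}$, we have $D_z\ge\sqrt{x_z}>1$ for all $z$. Put $\varepsilon_z=x_z-D_z$. Then $\varepsilon_{z+1}=\varepsilon_z(1-1/D_z)>0$, which can be written as
$$(x_z-1)\varepsilon_z=(x_{z+1}-1)\varepsilon_{z+1}\,\varphi_z(\varepsilon_z),\qquad \varphi_z(u)=1+\frac{u}{x_z(x_z-1-u)}.$$
So $\varepsilon_z=O(1/z)$, the product $\prod\varphi_z(\varepsilon_z)$ converges, and $(x_z-1)\varepsilon_z\to C>0$. Thus $\varepsilon$ is a fixed point of
$$(\Phi u)_z=\frac C{x_z-1}\prod_{j\ge z}\varphi_j(u_j).$$

By Hausdorff's theorem, the completely monotone sequences are the moment sequences of measures on $[0,1]$. They are closed under sums, products, shifts and pointwise limits, and they include $1/x_z$ and $1/(x_z-1)$. Expanding $1/(x_z-1-u_z)$ as a geometric series shows that $\Phi$ preserves complete monotonicity on $\{0\le u\le\varepsilon\}$. It also preserves order. So its iterates from $0$ increase to a completely monotone fixed point $u\le\varepsilon$.

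We claim that $u=\varepsilon$. Since $\varphi_j'=O(j^{-2})$ on $[0,\varepsilon_j]$, for large $z$ we have
$$0\le\varepsilon_z-u_z\le C'\sum_{j\ge z}(\varepsilon_j-u_j)/j^2.$$
Taking suprema gives $u_z=\varepsilon_z$ for large $z$. Moreover, $x_z-u_z$ solves (B.1) and is at least $D_z\ge\sqrt{x_z}$, a range on which $D\mapsto D+x_z/D$ is injective. Backward induction proves the claim.

It follows that
$$p_k=\prod_{j<k}(1-\varepsilon_j/x_j)=p_\infty\prod_{j\ge k}(1-\varepsilon_j/x_j)^{-1}$$
is completely monotone, so $p_k=E[Y^k]$ for a random variable $Y$ in $[0,1]$. Let $X$ be an independent gamma variable with shape $\alpha$ and rate $1$. Then $E[(XY)^k]=\prod_{j<k}D_j$.

Let $G$ be the law of $XY/\beta$ reweighted by $e^{n\xi}$. It can be normalized because $n<\beta$. It has $\beta\delta_z=D_z$, so it satisfies (3.3).

This prior has no atom at $0$. Indeed, removing an atom would raise $\beta\delta_0$ to $D(\alpha+)>D_0$. But by (B.3), $D(\alpha+)$ solves $D+\alpha/D=D_1$, and $D_0$ is the larger root.

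Finally, for $1\le D_0<\sqrt\alpha$, apply Lemma 2.1(iii) to the prior with initial value $\alpha/D_0\in(\sqrt\alpha,\alpha]$. $\square$
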